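# Tucker compression for CP and Tucker decompositions: order-independent bounds and conditional optimality

Claude

*Autonomous unpublished manuscript*

**Abstract.** A large tensor is often compressed to a small Tucker core before its CP decomposition is computed. We study how much this step increases the best attainable squared Frobenius error, for a core of side $k$ and a target rank $R\le k$. For the truncated HOSVD of an order $N\ge3$ tensor with $R\geq 2$, the worst-case ratio is $1+\Theta(NR/k)$. For a globally optimal Tucker approximation with $k\ge2$, it tends to $2$ as the order grows. We show that shrinking the singular values in the sequentially truncated HOSVD gives ratio at most $(k+1)/(k-R+1)$ for every tensor of every order. Side $R-1+\lceil R/\epsilon\rceil$ therefore preserves the best CP error within $1+\epsilon$. Under the Exponential Time Hypothesis, this side is optimal up to a polylogarithm of $1/\epsilon$ among algorithms polynomial in the sparse input size and $1/\epsilon$.

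We also compare the error of the compression itself with that of the best Tucker approximation of rank $R$. For every fixed $\delta>0$, ratio $(1+\delta)k/(k-R+1)$ is attainable with polynomially many arithmetic operations. Under the Unique Games Conjecture, for fixed $2\le R\le k$, every constant below $k/(k-R+1)$ is NP-hard on sparse tensors of unbounded order. In that setting, the approximation threshold of rank-$R$ Tucker decomposition is exactly $R$.

## 1 Introduction

CP and Tucker decompositions are two basic low-rank models for multiway data [2], and they are often used together. One finds a small subspace in each mode, forms the corresponding Tucker core, computes a CP decomposition of the core, and multiplies the factors back [3, 4]. After the first step, the cost of an alternating least squares (ALS) sweep no longer depends on the size of the data.

Ma and Solomonik [1] accelerate the first step by sketching the higher-order orthogonal iteration (HOOI). In their experiments, the resulting Tucker + CP method is usually more accurate than CP-ALS on the full tensor. Their error bounds concern the individual least squares subproblems. The compression itself is justified by the exact case, in which it loses nothing.

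In this work, we consider arbitrary input tensors, for which compression can discard part of the best low-rank approximation. We ask which subspaces should be kept, how large they must be, and what any efficient algorithm can guarantee. The usual analyses add one error term per mode, so their guarantees weaken with the order $N$. For the higher-order singular value decomposition (HOSVD), its sequentially truncated version (ST-HOSVD), and HOOI, this loss is known to occur in Tucker approximation [7].

### 1.1 Contributions

All ratios below refer to squared Frobenius error. The upper bounds need no assumption on conditioning, coherence or noise, and a best CP approximation need not exist.

- We give a variant of ST-HOSVD, with the same asymptotic cost, whose core of side $k$ preserves the best rank-$R$ CP error within a factor $(k+1)/(k-R+1)$. One core serves every $R\le k$, and also the Tucker model (Theorem 4.1).
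- We give a second algorithm, polynomial for each fixed $\delta$, whose compression error is within $(1+\delta)k/(k-R+1)$ of the best rank-$R$ Tucker error (Theorem 4.2). Under the Unique Games Conjecture (UGC) and $\mathrm P\ne\mathrm{NP}$, this constant is optimal for all fixed $2\le R\le k$ on sparse tensors of unbounded order (Theorem 5.1).
- Under the Exponential Time Hypothesis (ETH), no algorithm polynomial in the sparse input size and $1/\epsilon$ preserves the CP error within $1+\epsilon$ using side $O(R/(\epsilon\log^9(1/\epsilon)))$ (Theorem 5.2).
- We show that the usual compressions cannot guarantee $1+\epsilon$ with a side independent of the order. For $R\ge2$ and $N\ge 3$, HOSVD needs side $\Theta(NR/\epsilon)$. The best Tucker approximation has worst-case ratio $2$ over all orders, for every side $k\ge\max(R,2)$ (Section 7).

### 1.2 Organization

Section 2 gives notation and previous work, and Section 3 states the hardness results we use. Section 4 presents the algorithms, Section 5 the lower bounds, and Section 6 the costs. Section 7 analyzes the standard compressions, and Section 8 concludes. Detailed proofs are in Appendices A–C. Appendix D treats constrained decompositions.

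## 2 Background

### 2.1 Notation

Tensors are written in calligraphic letters. The input $\mathcal T$ has order $N\ge2$ and mode sizes at most $s$. Its mode-$n$ matricization is $T_{(n)}$, and $\mathcal T\times_nF$ is the tensor with matricization $FT_{(n)}$. The outer product is $\circ$, the Frobenius norm is $\|\cdot\|$, and the spectral norm is $\|\cdot\|_2$. A matrix $F$ is *nonexpansive* if $\|F\|_2\le1$.

A tensor has *Tucker rank* at most $R$ if every mode-$n$ matricization has rank at most $R$. It has *CP rank* at most $R$ if it is a sum of $R$ outer products of vectors.

The input is given as a sum of $M$ outer products. This covers sparse and dense tensors, with $M=\operatorname{nnz}(\mathcal T)$. Upper bounds count real arithmetic operations and treat a symmetric eigendecomposition as exact, at cubic cost. Lower bounds concern Turing machines that receive a list of rational nonzeros and describe subspaces by rational bases.

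### 2.2 Tucker Compression

A *compression of side $k$* is a tuple $\mathbf A=(A^{(1)},\dots,A^{(N)})$ of matrices, each with at most $k$ orthonormal columns. Put $P_n=A^{(n)}A^{(n)T}$. The core, the projected tensor and the compression error are

$$
\mathcal C=\mathcal T\times_1A^{(1)T}\cdots\times_NA^{(N)T},\qquad
\mathbf P\mathcal T=\mathcal T\times_1P_1\cdots\times_NP_N,
$$

$$
\operatorname{err}(\mathcal T,\mathbf A)=\|\mathcal T-\mathbf P\mathcal T\|^2=\|\mathcal T\|^2-\|\mathcal C\|^2 .
$$

HOSVD [5] takes $A^{(n)}$ to be the $k$ leading left singular vectors of $T_{(n)}$. ST-HOSVD [6] does the same after projecting modes $1,\dots,n-1$. HOOI is a local method for minimizing $\operatorname{err}$.

### 2.3 Decomposition of the Core

**Definition 2.1 (Rank-$R$ Model).** A rank-$R$ model $\mathsf M$ is a nonempty family of order $N$ tensors of Tucker rank at most $R$ that is closed under multiplication by an arbitrary rectangular matrix in any mode.

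The main examples are $\mathsf{CP}_R$ and $\mathsf{Tucker}_R$, the tensors of CP rank and Tucker rank at most $R$. Define

$$
\operatorname{opt}_{\mathsf M}(\mathcal T)=\inf_{\mathcal X\in\mathsf M}\|\mathcal T-\mathcal X\|^2,\qquad
\operatorname{cost}_{\mathsf M}(\mathcal T,\mathbf A)=\operatorname{err}(\mathcal T,\mathbf A)+\operatorname{opt}_{\mathsf M}(\mathcal C).
$$

By the Pythagorean theorem, $\operatorname{cost}$ is the infimum of the errors obtained by fitting the model to the core and multiplying back. A $\beta$-approximate solver for the core gives total error at most $\beta\cdot\operatorname{cost}$.

### 2.4 Previous Work

Compression before CP decomposition goes back to [3, 4]. Exact compression preserves the CP rank [11] and the condition number of the decomposition [12]. For arbitrary tensors, Bhaskara, Charikar and Vijayaraghavan [8] use leading singular subspaces and lose a factor $O(N)$ in norm. Song, Woodruff and Zhong [9] obtain ratio $1+\epsilon$ from sketched subspaces of dimension $O(R/\epsilon)$ at constant order. Theirs is the closest result to Theorem 4.1, and its analysis incurs a loss in each mode. Mahankali, Woodruff and Zhang [10] give bicriteria and fixed-parameter algorithms for general order.

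For Tucker approximation with $k=R$, HOSVD and ST-HOSVD have ratio $N$ [5, 6]. Fahrbach and Ghadiri [7] show that this is tight for these algorithms and for HOOI. Exact rank-one approximation is NP-hard [13]. Bakshi et al. [14] give an additive approximation scheme for the closest product state, which is closely related to the case $k=R=1$ of Theorem 4.2. A compression of matrix product states that preserves overlaps independently of their length appears in [15], cited here from memory. Appendix D proves a statement of that kind for the Tucker format.

Several of our tools come from elsewhere. The shrinkage rule is that of Frequent Directions [16], which has the same constant for streams of matrix rows. We apply it across modes and analyze it in the manner of the local-ratio method [17]. Bachmayr and Schneider [18] use a different sequential soft thresholding in tensor solvers. The bound on corrections in Algorithm 2 is the energy argument of weak regularity [19]. The pruning in Appendix B.2 adapts Selman's argument for P-selective sets [21]. The constant $k/(k-R+1)$ is also the Sleator–Tarjan ratio for paging [20], although we use no result about paging.

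## 3 Background on Hardness

A vertex cover of a hypergraph is a set of vertices that meets every edge.

**Theorem 3.1 (Almost Partite Vertex Cover [22]).** Assume UGC, and fix $k\ge2$ and $\eta>0$. For a $k$-uniform hypergraph on $p$ vertices, it is NP-hard to distinguish the following cases.

1. There are $k$ disjoint vertex sets, each of size at least $(1-\eta)p/k$, such that every edge has at most one vertex in each set.
2. Every vertex cover has size at least $(1-\eta)p$.

**Theorem 3.2 (Hypergraph Vertex Cover [23]).** For fixed $k\ge3$ and $\eta\in(0,1)$, it is NP-hard to approximate the minimum vertex cover of a $k$-uniform hypergraph within $k-1-\eta$.

A *sign system* in variables $x_0,\dots,x_{m-1}$ is a set of equations, each saying that a signed sum of at most four variables is zero. It is *solvable* if it has a solution in $\{\pm1\}^m$ with $x_0=1$. A 1-in-3-SAT clause becomes the equation $\pm x_a\pm x_b\pm x_c+x_0=0$, so solvability is NP-hard [24]. The reduction from 3-SAT has linear size. By the sparsification lemma, ETH therefore excludes time $2^{o(m)}$ [25].

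## 4 Tucker Compression by Shrinkage

ST-HOSVD can keep the same piece of noise in every mode while discarding a different piece of the signal each time. Algorithm 1 prevents this by subtracting the largest discarded eigenvalue from all retained ones. Noise that repeatedly displaces signal is then used up.

**Algorithm 1: Shrink-HOSVD**

*Input:* tensor $\mathcal T$, side $k$.

1. Set $\mathcal Y\leftarrow\mathcal T$.
2. For $n=1,\dots,N$:
   - Compute the eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ of $Y_{(n)}Y_{(n)}^T$. Let $A^{(n)}$ contain $k$ leading eigenvectors, and set $\tau_n=\lambda_{k+1}$. If the mode size is at most $k$, keep all eigenvectors and set $\tau_n=0$.
   - Set $D_n=\operatorname{diag}\big(\sqrt{1-\tau_n/\lambda_i}\big)A^{(n)T}$, reading $0/0$ as $0$.
   - Set $\mathcal Y\leftarrow\mathcal Y\times_nD_n$.
3. Return $\mathbf A$.

The shrunken tensor $\mathcal Y$ is used only to choose the subspaces. The core is formed from the original tensor.

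**Theorem 4.1 (Order-independent Compression).** For every tensor $\mathcal T$, every $1\le R\le k$ and every rank-$R$ model $\mathsf M$, the output of Algorithm 1 satisfies

$$
\operatorname{cost}_{\mathsf M}(\mathcal T,\mathbf A)\le\frac{k+1}{k-R+1}\operatorname{opt}_{\mathsf M}(\mathcal T).
$$

In particular, $k=R-1+\lceil R/\epsilon\rceil$ gives ratio at most $1+\epsilon$.

Each step removes equal energy from $k+1$ directions, and a rank-$R$ tensor can account for at most $R$ of them. If we knew one direction used by the optimum, we could leave it untouched. The two counts would then become $k$ and $R-1$.

Guessing such a direction at every step would take time exponential in $N$. Algorithm 2 instead maintains one estimate of the optimum for all steps. The estimate needs a number of corrections that is independent of $N$, so all possible lists of corrections can be tried.

**Algorithm 2: Protected-Shrink**

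*Input:* nonzero tensor $\mathcal T$, scaled so that $\|\mathcal T\|=1$, side $k$, tolerance $\delta\in(0,1]$. All ties are broken deterministically.

1. If $k\ge1/\delta$, return the output of Algorithm 1. Otherwise set $\eta=\delta/6$, $K=\lceil k/\eta\rceil$ and $\gamma=\eta^2/(4K)$.
2. Run Algorithm 1 with side $K$, and keep its final tensor $\mathcal Y$.
3. For each list of at most $\gamma^{-2}$ instructions $(t,i,j,\sigma)\in[NK]\times[K]\times[K]\times\{\pm1\}$, start a run from this $\mathcal Y$ and from $\widehat{\mathcal Z}=0$. For $t=1,2,\dots$, while some mode $n$ has $r=\operatorname{rank}Y_{(n)}>k$:
   - Take the thin SVD $Y_{(n)}=U\Sigma V^T$, with $V=[v_1,\dots,v_r]$.
   - For each instruction $(t,i,j,\sigma)$ whose indices are in range, add $\sigma\gamma\,e_iv_j^T$ to $\widehat Z_{(n)}$.
   - Let $w\in\mathbb R^r$ be a longest row of $\widehat Z_{(n)}V$, normalized. If all rows vanish, take any unit vector.
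   - Set $S=\sqrt\tau\,(I-ww^T)\Sigma^{-1}U^T$, with $\tau>0$ chosen so that $\|S\|_2=1$. Multiply $\mathcal Y$ and $\widehat{\mathcal Z}$ in mode $n$ by $D=(I-S^TS)^{1/2}$.
4. At the end of a run, let $F_n$ be the product of all matrices applied to $\mathcal Y$ in mode $n$, including that of line 2. Let $A^{(n)}$ be an orthonormal basis for the column space of $F_n^TY_{(n)}$.
5. Return the compression with the least error among all runs.

**Theorem 4.2 (Tucker Approximation).** For every fixed $\delta\in(0,1]$, Algorithm 2 uses a number of arithmetic operations polynomial in $N$, $s$ and $M$. It returns a compression of side $k$ such that, for every $1\le R\le k$,

$$
\operatorname{err}(\mathcal T,\mathbf A)\le(1+\delta)\frac{k}{k-R+1}\operatorname{opt}_{\mathsf{Tucker}_R}(\mathcal T).
$$

With $k=R$, this is a $(1+\delta)R$-approximation for Tucker decomposition at every order, with no increase in rank. Both theorems are proved in Appendix A.

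## 5 Lower Bounds for Efficient Compression

**Theorem 5.1 (Threshold for Tucker Approximation).** Fix $2\le R\le k$ and a constant $c<k/(k-R+1)$. Assume UGC and $\mathrm P\ne\mathrm{NP}$. No polynomial-time algorithm returns, for every sparse tensor of every order, a compression of side $k$ with

$$
\operatorname{err}(\mathcal T,\mathbf A)\le c\cdot\operatorname{opt}_{\mathsf{Tucker}_R}(\mathcal T).
$$

For $k=R\ge3$ and $c<R-1$, the conclusion follows from $\mathrm P\ne\mathrm{NP}$ alone.

The tensors in this reduction have large CP rank, so CP decomposition needs a separate argument.

**Theorem 5.2 (Core Size for CP Decomposition).** Let $R$ be a fixed positive integer, or let $R=\lceil\epsilon^{-a}\rceil$ for a fixed rational $a>0$. Consider algorithms that receive a sparse tensor of any order, run in time polynomial in its encoding length and $1/\epsilon$, and return a compression with

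$$
\operatorname{cost}_{\mathsf{CP}_R}(\mathcal T,\mathbf A)\le(1+\epsilon)\operatorname{opt}_{\mathsf{CP}_R}(\mathcal T).
$$

The following statements hold as $\epsilon\to0$.

1. Unless $\mathrm P=\mathrm{NP}$, no such algorithm guarantees side $O(R/\epsilon^{1-\delta})$ for a fixed $\delta>0$.
2. Under ETH, no such algorithm guarantees side $O\big(R/(\epsilon\log^9(1/\epsilon))\big)$.

For $R=1$, both statements hold even for tensors of order three.

The algorithm in Theorem 5.2 only has to find the subspaces. It is not asked to decompose the core. Both theorems are proved in Appendix B.

## 6 Cost Analysis

On a dense tensor, Algorithm 1 performs the operations of ST-HOSVD and one diagonal scaling per mode.

Now let $\mathcal Y$ be a sum of $M$ outer products, with factor matrices $B_1,\dots,B_N$. Mode products preserve this form, and

$$
Y_{(n)}Y_{(n)}^T=B_n\Big(\mathop{\ast}_{j\ne n}B_j^TB_j\Big)B_n^T,
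$$

where $\ast$ is the Hadamard product. With prefix and suffix products stored, Algorithm 1 costs $O(N(M^2s+Ms^2+s^3))$. The core is again a sum of $M$ outer products, so its $k^N$ entries need not be formed.

In Algorithm 2, each inner step lowers the rank of one matricization and raises none, as shown in Appendix A.3. A run therefore has at most $NK$ steps. The matrix $V=Y_{(n)}^TU\Sigma^{-1}$ is kept implicit. A correction is a multiple of $\mathcal Y\times_ne_iu_j^T$, where $u_j$ is column $j$ of $U$, so $\widehat{\mathcal Z}$ is a sum of at most $M\gamma^{-2}$ outer products. All required products reduce to Gram matrices as above. Since $K=O(\delta^{-2})$ and $\gamma^{-1}=O(\delta^{-4})$, there are $(N/\delta)^{O(\delta^{-8})}$ runs, each of polynomial cost. Algorithm 2 serves to locate the threshold, while Algorithm 1 is the one intended for computation.

Algorithm 1 can also be applied to the core of a wider compression, such as one obtained by sketching. By the definition of $\operatorname{cost}$, the combined ratio is at most the product of the two ratios.

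## 7 Comparison with Standard Compressions

In this section, *ratio* means $\operatorname{cost}_{\mathsf{CP}_R}/\operatorname{opt}_{\mathsf{CP}_R}$. The proofs are in Appendix C.

**Theorem 7.1 (HOSVD Followed by CP).** Let $2\le R\le k$ and $N\ge3$. For both HOSVD and ST-HOSVD, the supremum of the ratio over order $N$ tensors lies between

$$
1+\frac{(N-2)(R-1)}{k-1}\qquad\text{and}\qquad1+\frac{NR}{k}.
$$

**Theorem 7.2 (Best Tucker Approximation Followed by CP).** Let $k\ge\max(R,2)$. Every compression of side $k$ that minimizes $\operatorname{err}$ has ratio at most $2$. For every $c<2$ and all sufficiently large $N$, there is an order $N$ tensor on which every such compression has ratio greater than $c$.

| Compression | Worst-case ratio | Side for ratio $1+\epsilon$ |
|---|---|---|
| HOSVD, ST-HOSVD | $1+\Theta(NR/k)$ | $\Theta(NR/\epsilon)$ |
| Best Tucker approximation | tends to $2$ as $N\to\infty$ | none independent of $N$ |
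| Algorithm 1 | at most $1+R/(k-R+1)$ | $R-1+\lceil R/\epsilon\rceil$ |

*Table 1: Compressions for rank-$R$ CP decomposition, with $R\ge2$, $N\ge3$ and $0<\epsilon<1$.*

For example, at $N=6$, $R=5$ and $k=14$, HOSVD can have ratio above $2.2$, while Algorithm 1 never exceeds $1.5$. The upper bound for HOSVD is the smaller of the two only when $k-R+1<k/N$. Theorem 7.2 shows that solving the Tucker problem exactly can give a worse core for CP decomposition than Algorithm 1 does.

## 8 Conclusions

One diagonal scaling per mode removes the dependence on the order from the accuracy of Tucker compression. For CP decomposition, the resulting core side is optimal up to a polylogarithm of $1/\epsilon$, under ETH and in the setting of Theorem 5.2. For Tucker approximation of sparse tensors of unbounded order, the threshold is $k/(k-R+1)$ under UGC.

These results concern the best approximation available in the core. They do not show that ALS finds it, and we give no experiments or rounding-error analysis. It remains open whether a polynomial-time compression of side exactly $R$ can preserve the CP error within a constant independent of both $N$ and $R$.

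## A Detailed Proofs for Section 4

### A.1 Two Lemmas on Mode Products

Fix a rank-$R$ model $\mathsf M$, and define the *gain* $g(\mathcal T)=\|\mathcal T\|^2-\operatorname{opt}_{\mathsf M}(\mathcal T)$. Then

$$
\operatorname{cost}_{\mathsf M}(\mathcal T,\mathbf A)=\|\mathcal T\|^2-g(\mathcal C).\tag{A.1}
$$

When a mode $n$ is fixed, $\Pi_{\mathcal X}$ denotes the orthogonal projector onto the row space of $X_{(n)}$.

**Lemma A.1 (Monotonicity of the Gain).** For every mode $n$,

$$
g(\mathcal T)=\sup_{\mathcal X\in\mathsf M,\ \|\mathcal X\|\le1}\langle\mathcal T,\mathcal X\rangle^2=\sup_{\mathcal X\in\mathsf M}\|T_{(n)}\Pi_{\mathcal X}\|^2 .
$$

In the last supremum, $\mathcal X$ may have any size in mode $n$. Consequently $\sqrt g$ is a seminorm, $g(\mathcal T\times_nF)\le g(\mathcal T)$ for nonexpansive $F$, and $g(\mathcal C)=g(\mathbf P\mathcal T)$.

*Proof.* The first equality follows by optimizing over scalar multiples of $\mathcal X$. For the second, every $\mathcal X\in\mathsf M$ of the same size as $\mathcal T$ satisfies

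$$
\|\mathcal T-\mathcal X\|^2\ge\|T_{(n)}(I-\Pi_{\mathcal X})\|^2=\|\mathcal T\|^2-\|T_{(n)}\Pi_{\mathcal X}\|^2 .
$$

For $\mathcal X$ of any size in mode $n$, the right-hand side is the error of $\mathcal X\times_n(T_{(n)}X_{(n)}^\dagger)$, which belongs to $\mathsf M$. This proves the second equality.

The first formula shows that $\sqrt g$ is a seminorm, and the second gives monotonicity. Finally, each of $\mathcal C$ and $\mathbf P\mathcal T$ is obtained from the other by nonexpansive mode products. ∎

A *step* in mode $n$ is a pair of matrices with $D^TD+S^TS=I$. It replaces $(\mathcal Y,\mathcal Z)$ by $(\mathcal Y\times_nD,\mathcal Z\times_nD)$. For $\rho\ge1$, call the step *$\rho$-good* if

$$
\|SY_{(n)}\|^2\le\rho\,\|S(Y_{(n)}-Z_{(n)})\|^2 .
$$

**Lemma A.2 (Composition of Good Steps).** If a sequence of $\rho$-good steps leads from $(\mathcal T,\mathcal X)$ to $(\mathcal Y,\mathcal Z)$, then

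$$
\|\mathcal T\|^2-\|\mathcal Y\|^2+\|\mathcal Y-\mathcal Z\|^2\le\rho\,\|\mathcal T-\mathcal X\|^2 .
$$

*Proof.* A step decreases $\|\mathcal Y\|^2$ by exactly $\|SY_{(n)}\|^2$. It decreases $\|\mathcal Y-\mathcal Z\|^2$ by exactly $\|S(Y_{(n)}-Z_{(n)})\|^2$. Summing over the steps gives

$$
\|\mathcal T\|^2-\|\mathcal Y\|^2\le\rho\big(\|\mathcal T-\mathcal X\|^2-\|\mathcal Y-\mathcal Z\|^2\big).
$$

The claim follows because $\rho\ge1$. ∎

### A.2 Error Bound for Algorithm 1

*Proof of Theorem 4.1.* Fix $\mathcal X\in\mathsf M$. Let $\mathcal Z$ start at $\mathcal X$ and undergo the same mode products as $\mathcal Y$, so that it stays in $\mathsf M$. Put $S_n=(I-D_n^TD_n)^{1/2}$.

At step $n$, the squared singular values of $S_nY_{(n)}$ are $\min(\lambda_i,\tau_n)$. Hence $\|S_nY_{(n)}\|_2^2\le\tau_n$ and $\|S_nY_{(n)}\|^2\ge(k+1)\tau_n$. Since $S_nZ_{(n)}$ has rank at most $R$, the Eckart–Young theorem gives

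$$
\|S_n(Y_{(n)}-Z_{(n)})\|^2\ge\|S_nY_{(n)}\|^2-R\tau_n\ge\frac{k-R+1}{k+1}\|S_nY_{(n)}\|^2 .\tag{A.2}
$$

Every step is therefore $\rho$-good for $\rho=(k+1)/(k-R+1)$.

The final $\mathcal Y$ is obtained from $\mathcal C$ by nonexpansive diagonal matrices. By Lemma A.1,

$$
g(\mathcal C)\ge g(\mathcal Y)\ge\|\mathcal Y\|^2-\|\mathcal Y-\mathcal Z\|^2 .
$$

Equation (A.1) and Lemma A.2 now give $\operatorname{cost}_{\mathsf M}(\mathcal T,\mathbf A)\le\rho\|\mathcal T-\mathcal X\|^2$. Take the infimum over $\mathcal X$. ∎

### A.3 Error Bound for Algorithm 2

*Proof of Theorem 4.2.* Put $\rho=k/(k-R+1)$ and $\operatorname{opt}=\operatorname{opt}_{\mathsf{Tucker}_R}(\mathcal T)$. If $k\ge1/\delta$, then $k+1\le(1+\delta)k$, and Theorem 4.1 applies. Assume otherwise, and put $\rho'=\rho/(1-\eta)$.

*Every run gives a compression of side $k$.* In an inner step we have $r\ge2$, so $\tau$ is well defined. The matrix $S^TS$ has eigenvalue $1$ with an eigenvector in the column space of $Y_{(n)}$, and $D$ annihilates this vector. Thus the rank in mode $n$ drops. A mode product cannot raise the rank in another mode, so the run ends within $NK$ steps. The operation count then follows from Section 6.

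At the end, let $Q_n$ be an orthonormal basis for the column space of $Y_{(n)}$. It has at most $k$ columns, and so does $A^{(n)}$. Since $Q_n^TF_n=Q_n^TF_nA^{(n)}A^{(n)T}$, the tensor $\mathcal Y\times_1Q_1^T\cdots\times_NQ_N^T$ is obtained from $\mathcal C$ by nonexpansive matrices. Its norm is $\|\mathcal Y\|$. Therefore

$$
\operatorname{err}(\mathcal T,\mathbf A)\le1-\|\mathcal Y\|^2 .\tag{A.3}
$$

*One list tracks the optimum.* Let $\mathcal X$ be a best approximation of Tucker rank at most $R$. It is an orthogonal projection of $\mathcal T$, so $\|\mathcal X\|\le1$. Let $\mathcal Z$ start at $\mathcal X$ and undergo the same mode products as $\mathcal Y$. By (A.2), the steps of line 2 are $\rho'$-good, because $(K+1)/(K-R+1)\le1/(1-\eta)$. After them, all mode sizes are at most $K$.

We build a list along with its run. Suppose that at step $t$, some entry $(i,j)$ of $(Z_{(n)}-\widehat Z_{(n)})V$ exceeds $\gamma$ in absolute value. Append $(t,i,j,\sigma)$, where $\sigma$ is the sign of that entry, and apply the correction. Repeat until no such entry remains.

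Each correction decreases $\|\mathcal Z-\widehat{\mathcal Z}\|^2$ by more than $\gamma^2$. This quantity starts at most $1$, and multiplication by $D$ does not increase it. The whole list thus has at most $\gamma^{-2}$ instructions, and the algorithm tries it. In this run, whenever $w$ is chosen,

$$
\text{every row of }(Z_{(n)}-\widehat Z_{(n)})V\text{ has norm at most }\gamma\sqrt K .\tag{A.4}
$$

*A step of this run with $\|Z_{(n)}V\|\ge\eta$ is $\rho'$-good.* Some row of $Z_{(n)}V$ has norm at least $\eta/\sqrt K$, so $\widehat Z_{(n)}V\ne0$ by (A.4). Let $i$ index the row defining $w$, and put $z=Z_{(n)}^Te_i$. By (A.4) and the choice of $i$,

$$
\|z\|\ge\|V^Tz\|\ge\frac{\eta}{\sqrt K}-2\gamma\sqrt K\ge\frac{\eta}{2\sqrt K},
\qquad
\|(I-ww^T)V^Tz\|\le\gamma\sqrt K .
$$

The unit vector $x=z/\|z\|$ therefore lies in the row space of $Z_{(n)}$ and satisfies $\|(I-ww^T)V^Tx\|^2\le\eta^2/4\le\eta$.

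The matrix $SY_{(n)}=\sqrt\tau(I-ww^T)V^T$ has squared Frobenius norm $\tau(r-1)$ and spectral norm $\sqrt\tau$. Complete $x$ to an orthonormal basis of the row space of $Z_{(n)}$, which has at most $R$ vectors. This gives $\|SY_{(n)}\Pi_{\mathcal Z}\|^2\le\tau(R-1+\eta)$. Hence

$$
\|S(Y_{(n)}-Z_{(n)})\|^2\ge\|SY_{(n)}(I-\Pi_{\mathcal Z})\|^2\ge\tau(r-R-\eta)\ge(1-\eta)\tau(r-R).
$$

Since $r\ge k+1$, we have $(r-1)/(r-R)\le\rho$, and the step is $\rho'$-good.

*Conclusion.* If every step of the run has $\|Z_{(n)}V\|\ge\eta$, then Lemma A.2 and (A.3) give $\operatorname{err}\le\rho'\operatorname{opt}$.

Otherwise, consider the first step at which this fails. At its start,

$$
\langle\mathcal Y,\mathcal Z\rangle=\langle U\Sigma,Z_{(n)}V\rangle\le\eta .
$$

All earlier steps are good, so Lemma A.2 gives

$$
1-2\eta\le1-\|\mathcal Y\|^2+\|\mathcal Y-\mathcal Z\|^2\le\rho'\operatorname{opt}.
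$$

In this case every compression has error at most $1\le\rho'\operatorname{opt}/(1-2\eta)$.

In both cases, the returned error is at most $\rho\operatorname{opt}/(1-3\eta)\le(1+\delta)\rho\operatorname{opt}$. ∎

## B Detailed Proofs for Section 5

### B.1 Reduction from Hypergraph Vertex Cover

Fix $\eta\in(0,1)$ and a $k$-uniform hypergraph on $p$ vertices. Give each edge $b=\lceil4k^2\ln(4p/\eta)\rceil$ modes. Each of these modes has size $k+1$, with a basis consisting of $e_0$ and one vector $e_v$ for each vertex $v$ of the edge.

For a vertex $v$, let $\mathcal W_v$ be the outer product that has $e_v$ in the modes of edges containing $v$, and $e_0$ elsewhere. Define

$$
\mathcal T=3p\,e_0^{\circ N}+\sum_v\mathcal W_v ,
$$

where isolated vertices are omitted from the sum. The terms occupy distinct entries, so $\mathcal T$ has at most $p+1$ nonzeros and $\|\mathcal T\|\le4p$.

**Lemma B.1 (Compressions and Covers).**

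1. If a vertex set $I$ has at most $R-1$ vertices in each edge, then $\operatorname{opt}_{\mathsf{Tucker}_R}(\mathcal T)\le p-|I|$.
2. From any compression of side $k$, one can compute in polynomial time a vertex cover of size at most $\operatorname{err}(\mathcal T,\mathbf A)/(1-\eta)^2$.

*Proof.* For part 1, delete the terms $\mathcal W_v$ with $v\notin I$. The remaining tensor uses at most $R$ coordinates in each mode.

For part 2, take all vertices if $\operatorname{err}>p$. Otherwise, let $J$ be the set of nonisolated vertices with $\langle\mathcal T,\mathbf P\mathcal W_v\rangle\le\eta$. Each $v\in J$ satisfies $\langle\mathcal T-\mathbf P\mathcal T,\mathcal W_v\rangle\ge1-\eta$, so $\operatorname{err}\ge(1-\eta)^2|J|$.

It remains to show that $J$ is a cover. Each mode $n$ has a unit vector $q$ with $P_nq=0$, and $\|q^TT_{(n)}\|\le\sqrt{\operatorname{err}}\le\sqrt p$. The triangle inequality gives $3p|q_0|\le2\sqrt p$, so $q_0^2\le1/2$. Thus some vertex $v$ of the edge has $q_v^2\ge1/(2k)$, and then $\|P_ne_v\|^2\le1-1/(2k)$.

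Among the $b$ modes of an edge, the same vertex $v$ arises at least $b/k$ times. For this vertex,

$$
\|\mathbf P\mathcal W_v\|\le e^{-b/(4k^2)}\le\eta/(4p),
$$

so $v\in J$. ∎

*Proof of Theorem 5.1.* In the first case of Theorem 3.1, let $I$ be the union of $R-1$ of the disjoint sets. Lemma B.1 gives

$$
\operatorname{opt}_{\mathsf{Tucker}_R}(\mathcal T)\le p\Big(\frac{k-R+1}{k}+\eta\Big).
$$

For small enough $\eta$, an algorithm with ratio $c<k/(k-R+1)$ then yields a cover of size less than $(1-\eta)p$. This distinguishes the two cases.

For $k=R$, let $I$ be the complement of a minimum vertex cover. Lemma B.1 turns ratio $c$ into a $c/(1-\eta)^2$-approximation for vertex cover, and Theorem 3.2 applies. ∎

### B.2 Reduction from Sign Systems

We show that a narrow compression can safely delete one system from a long list of sign systems. Write $g_r$ for the gain of $\mathsf{CP}_r$, with $g_0=0$, and put $\zeta=1/(1600m^4)$.

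For a sign system, let $W$ be the space of symmetric $m\times m$ matrices that have constant diagonal and whose row $0$ satisfies the equations. Let $\mathcal G\in\mathbb Q^{m^2\times m\times m}$ be the tensor whose mode-1 matricization is the orthogonal projector onto $W$. It can be computed in polynomial time, and $\|\mathcal G\|\le m$.

**Lemma B.2 (Gain of One System).** Always $g_r(\mathcal G)\le\min(r,m^2)$. If the system is solvable, then $g_1(\mathcal G)=1$. Otherwise $g_r(\mathcal G)\le(1-\zeta)r$ for every $r$.

*Proof.* The first bound follows from Lemma A.1. A solution $x$ gives $xx^T\in W$, which proves the second statement.

Let $\xi=1/(40m)$. Suppose that $\|H-bc^T\|\le\xi$ for some $H\in W$ and unit vectors $b,c$. After changing the signs of $H$ and $c$ if necessary, $\langle b,c\rangle\ge0$. Since $H$ is symmetric,

$$
\|b-c\|^2\le2(1-\langle b,c\rangle^2)=\|bc^T-cb^T\|^2\le4\xi^2 .
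$$

Thus $\|H-bb^T\|\le3\xi$. The constant diagonal gives $|b_i^2-1/m|\le6\xi$ for all $i$, and hence $\big||b_0b_i|-1/m\big|\le6\xi$. With $x_i=\operatorname{sign}(b_0b_i)$, we obtain $|H_{0i}-x_i/m|\le9\xi$. The left-hand side of each equation at $x$ is then an integer of absolute value at most $36m\xi<1$. So $x$ is a solution.

For an unsolvable system, every unit rank-one matrix is therefore at distance more than $\xi$ from $W$. The mode-1 row space of a nonzero tensor of CP rank at most $r$ lies in a span of rank-one matrices, of dimension $d\le\min(r,m^2)$. Choose an orthonormal basis of this span that starts with a rank-one matrix. The squared projections of this basis onto $W$ sum to at most $d-\xi^2\le(1-\zeta)d$. Lemma A.1 completes the proof. ∎

Rank-one terms may have large coefficients that cancel, so they cannot simply be divided among the blocks of a direct sum. The next lemma handles this by repeating a label in many modes.

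**Lemma B.3 (Division of CP Rank among Labels).** Let $\mathcal X$ have CP rank at most $R$ and norm at most $1$. Suppose it has three ordinary modes and $h=2Rt$ label modes of equal size. Let $\mathcal X_j$ be its contraction with $e_j^{\circ h}$ in the label modes. There are integers $R_j\ge0$ with $\sum_jR_j\le R$ such that each $\mathcal X_j$ is within distance $\nu=R2^{-t/2}$ of a tensor of CP rank at most $R_j$.

*Proof.* Write $\mathcal X=\sum_{r=1}^R\mathcal U_r\circ a_r^1\circ\cdots\circ a_r^h$, where each $\mathcal U_r$ has rank at most one and each $a_r^n$ is a unit vector. Say that term $r$ is *attached* to $j$ if $a_r^n(j)^2>1/2$ for more than $h/2$ values of $n$. A term is attached to at most one label. Let $R_j$ count the terms attached to $j$.

Fix $j$. A term not attached to $j$ has at least $Rt$ modes with $a_r^n(j)^2\le1/2$. We can therefore give these terms pairwise disjoint sets $I_r$, each consisting of $t$ such modes. On $I_r$, let $\alpha_r$ be the outer product of the vectors $a_r^n$, and put

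$$
\psi_r=e_j^{\circ t}-\langle e_j^{\circ t},\alpha_r\rangle\alpha_r .
$$

Then $\psi_r\perp\alpha_r$, $\|\psi_r\|\le1$ and $\|\psi_r-e_j^{\circ t}\|\le2^{-t/2}$.

Let $\psi$ be the outer product of these $\psi_r$, with $e_j$ in all remaining label modes. Replacing one factor at a time shows that $\|\psi-e_j^{\circ h}\|\le\nu$. Contracting $\mathcal X$ with $\psi$ annihilates every term not attached to $j$. The result has CP rank at most $R_j$ and is within $\nu$ of $\mathcal X_j$. ∎

**Lemma B.4 (Deleting One System).** Given $L$ sign systems in $m$ variables, put $\epsilon=\zeta/(4Lm^2)$. In time polynomial in their description and $R$, one can construct a sparse tensor with the following property. From any compression of CP ratio at most $1+\epsilon$ and side

$$
k<\frac{RL}{4m^2}=\frac{R}{25600\,m^8\epsilon},\tag{B.1}
$$

one can select a system in polynomial time such that, if the list contains a solvable system, it still does after the selected one is deleted. For $R=1$, the tensor can have order three.

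*Proof.* Take $R$ copies of the tensor of each system, and call them $\mathcal G_1,\dots,\mathcal G_{LR}$. Choose $t=O(\log(LRm))$ so that $2m\nu LR\le\zeta/8$, and set

$$
\mathcal T=\sum_{j=1}^{LR}\mathcal G_j\circ e_j^{\circ h},\qquad h=2Rt .
$$

Given the compression, let $J$ be the set of labels $j$ for which the average of $\|P_ne_j\|^2$ over the label modes is at least $1/2$. Since $\operatorname{tr}P_n\le k$, we have $|J|\le2k$. Select a system with the fewest copies in $J$. It has at most $2k/L<R/(2m^2)$ copies there.

Suppose some system is solvable. Its $R$ copies give $g_R(\mathcal T)\ge R$. Also $\operatorname{opt}_{\mathsf{CP}_R}(\mathcal T)\le\|\mathcal T\|^2\le LRm^2$. By (A.1),

$$
g_R(\mathbf P\mathcal T)\ge R-\epsilon LRm^2=R(1-\zeta/4).\tag{B.2}
$$

By Lemma A.1, $\sqrt{g_R(\mathbf P\mathcal T)}$ is the supremum of $\langle\mathcal T,\mathcal X\rangle=\sum_j\langle\mathcal G_j,\mathcal X_j\rangle$ over $\mathcal X\in\mathsf{CP}_R$ with $\|\mathcal X\|\le1$ and $\mathcal X=\mathbf P\mathcal X$. Fix such an $\mathcal X$. For $j\notin J$, the arithmetic–geometric mean inequality gives

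$$
\|\mathcal X_j\|\le\prod_n\|P_ne_j\|\le2^{-h/2}\le\nu,
$$

where the product is over the label modes. For $j\in J$, Lemma B.3 gives

$$
\langle\mathcal G_j,\mathcal X_j\rangle\le\sqrt{g_{R_j}(\mathcal G_j)}\,\|\mathcal X_j\|+2m\nu .
$$

Let $y$ be the number of labels in $J$ that belong to solvable systems. By Lemma B.2, $g_{R_j}(\mathcal G_j)$ is at most $(1-\zeta)R_j+\zeta m^2$ for these labels, and at most $(1-\zeta)R_j$ for the others. Since $\sum_j\|\mathcal X_j\|^2\le1$, the Cauchy–Schwarz inequality yields

$$
\sqrt{g_R(\mathbf P\mathcal T)}\le\sqrt{(1-\zeta)R+\zeta m^2y}+\zeta/8 .
$$

Together with (B.2), this implies $(1-\zeta)R+\zeta m^2y\ge R(1-\zeta/2)$, so $y\ge R/(2m^2)$. The selected system cannot account for all these labels. Hence a solvable system remains.

For $R=1$, we may instead let $\mathcal T$ be the block diagonal order-three tensor with blocks $\mathcal G_1,\dots,\mathcal G_L$. Select the block on which the diagonal of $P_1$ has the smallest sum. That sum is at most $k/L<1/2$. For unit vectors $a,b,c$ with blocks $a_j,b_j,c_j$,

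$$
\langle\mathcal T,a\circ b\circ c\rangle\le\sum_j\sqrt{g_1(\mathcal G_j)}\,\|a_j\|\|b_j\|\|c_j\|\le\max_j\sqrt{g_1(\mathcal G_j)}\,\|a_j\| .
$$

If some system is solvable, (B.2) holds as before. So there are a unit vector $a$ in the range of $P_1$ and a block $j$ with $g_1(\mathcal G_j)\|a_j\|^2\ge1-\zeta/4$. System $j$ is solvable by Lemma B.2. Its diagonal sum is at least $\|a_j\|^2>1/2$, so it is not selected. ∎

*Proof of Theorem 5.2.* To solve a sign system, start with the list containing only that system. For $i=1,\dots,m-1$, replace each member by two, adding the equation $x_i=x_0$ to one and $x_i=-x_0$ to the other. Then, while the list has at least $L$ members, apply Lemma B.4 to any $L$ of them and delete the selected one.

If the original system is solvable, the list always contains a solvable system. At the end all variables are fixed, and the members can be checked directly. The procedure uses $O(mL)$ compressions. Since $1/\epsilon=6400Lm^6$ and $R\le(1/\epsilon)^{O(1)}$, it takes time polynomial in $m$ and $L$.

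For statement 1, take $L=m^c$ with an integer $c>8/\delta$. Side $O(R\epsilon^{\delta-1})$ satisfies (B.1) for large $m$, so $\mathrm P=\mathrm{NP}$.

For statement 2, take $L=2^{\lceil m^{0.9}\rceil}$. Then $\log^9(1/\epsilon)=\Omega(m^{8.1})$, so (B.1) again holds for large $m$. The running time is $2^{O(m^{0.9})}$, contradicting ETH. ∎

## C Detailed Proofs for Section 7

Here $g$, $\operatorname{opt}$ and $\operatorname{cost}$ refer to $\mathsf{CP}_R$.

*Proof of Theorem 7.1.* Let $\mathcal Y$ be $\mathcal T$ projected in modes $1,\dots,n-1$, and let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $T_{(n)}T_{(n)}^T$, padded with zeros. We have $Y_{(n)}Y_{(n)}^T\preceq T_{(n)}T_{(n)}^T$. For either algorithm, the $i$th squared singular value of $(I-P_n)Y_{(n)}$ is therefore at most $\lambda_{k+i}$. By Lemma A.1,

$$
g(\mathcal Y)-g(\mathcal Y\times_nP_n)\le\sum_{i=k+1}^{k+R}\lambda_i\le\frac Rk\sum_{i=R+1}^{k+R}\lambda_i\le\frac Rk\operatorname{opt}(\mathcal T).
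$$

Summing over the modes and using (A.1) proves the upper bound.

For the lower bound, take orthonormal vectors $e_0,\dots,e_{R-1},f_1,\dots,f_{k-1}$ and a number $1<\mu<2$. Let $\mathcal E_{n,i}$ be the outer product with $e_i$ in modes $n$ and $N$, and $e_0$ elsewhere. Define

$$
\mathcal X=2e_0^{\circ N}+\sum_{n=1}^{N-1}\sum_{i=1}^{R-1}\mathcal E_{n,i},\qquad
\mathcal T=\mathcal X+\mu\sum_{j=1}^{k-1}f_j^{\circ N}.
$$

As $t\to0$, the tensors

$$
\sum_{i=1}^{R-1}\frac1t(e_0+te_i)^{\circ(N-1)}\circ e_i+e_0^{\circ(N-1)}\circ\Big(2e_0-\frac1t\sum_{i=1}^{R-1}e_i\Big)
$$

converge to $\mathcal X$, and they have CP rank at most $R$. Hence $\operatorname{opt}(\mathcal T)\le(k-1)\mu^2$.

Any two nonzero entries of $\mathcal T$ differ in at least two indices. All Gram matrices are thus diagonal, and they stay so after coordinate projections. In each mode $n<N$, both algorithms see weight at least $4$ on $e_0$, weight $\mu^2$ on each $f_j$, and weight $1$ on each other $e_i$. They keep $e_0,f_1,\dots,f_{k-1}$, which removes every $\mathcal E_{n,i}$.

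The remaining tensor has gain at most $4+(R-1)\mu^2$, and the last projection cannot increase it. Therefore

$$
\operatorname{cost}(\mathcal T,\mathbf A)\ge(N-1)(R-1)+(k-R)\mu^2 .
$$

Divide by $(k-1)\mu^2$ and let $\mu\to1$. ∎

*Proof of Theorem 7.2.* A tensor of CP rank at most $R$ has Tucker rank at most $k$, so an optimal compression has $\operatorname{err}\le\operatorname{opt}(\mathcal T)$. Compressing any CP approximation of $\mathcal T$ shows that $\operatorname{opt}(\mathcal C)\le\operatorname{opt}(\mathcal T)$. This proves the upper bound.

For the lower bound, it suffices to treat even $N$, since a mode of size one can be appended. Work in $\mathbb R^{k+1}$ with basis $e_0,\dots,e_k$, fix $\eta\in(0,1)$, and put

$$
\mathcal B=\Big(\frac1{\sqrt k}\sum_{i=1}^ke_i\circ e_i\Big)^{\circ N/2},\qquad
\mathcal T=\mathcal B+(1-\eta)e_0^{\circ N}.
$$

Then $\operatorname{opt}(\mathcal T)\le1$. Keeping $e_1,\dots,e_k$ in every mode gives $\|\mathbf P\mathcal T\|=1$.

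Suppose a compression of side $k$ has $\|\mathbf Pe_0^{\circ N}\|^2\ge\eta$. Then $\|P_ne_0\|^2\ge\eta$ in every mode, so $\sum_{i\ge1}\|P_ne_i\|^2\le k-\eta$. Each of the $N/2$ factors of $\mathcal B$ keeps squared norm at most $1-\eta/k$. For large $N$,

$$
\|\mathbf P\mathcal T\|\le(1-\eta/k)^{N/4}+1-\eta<1 .
$$

Thus every optimal compression has $\|\mathbf Pe_0^{\circ N}\|^2<\eta$.

Matricize $\mathcal B$ with the odd modes as rows and the even modes as columns. Its nonzero singular values all equal $k^{-N/4}$, so $g(\mathcal B)\le Rk^{-N/2}$. By Lemma A.1 and (A.1), every optimal compression satisfies

$$
\operatorname{cost}(\mathcal T,\mathbf A)\ge1+(1-\eta)^2-\Big(\sqrt{Rk^{-N/2}}+\sqrt\eta\Big)^2 .
$$

This exceeds $c$ when $\eta$ is small and $N$ is large. ∎

## D Compression for General Constrained Decompositions

Nonnegativity, symmetry and sparsity are not preserved by mode products, so Theorem 4.1 does not cover them. A larger side gives a surrogate tensor that preserves the error of every low-rank candidate, and therefore works under any constraints.

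**Theorem D.1 (Uniform Preservation of Errors).** Let $1\le R\le k$, and let $D_n$ be the matrices of Algorithm 1. Put

$$
\widetilde{\mathcal T}=\mathcal T\times_1D_1^TD_1\cdots\times_ND_N^TD_N,\qquad
c=\|\mathcal T\|^2-\|\widetilde{\mathcal T}\|^2,\qquad
\alpha=\frac R{k-R+1}.
$$

Then $\widetilde{\mathcal T}$ has Tucker rank at most $k$, and every $\mathcal X$ of Tucker rank at most $R$ satisfies

$$
\Big|\,\|\widetilde{\mathcal T}-\mathcal X\|^2+c-\|\mathcal T-\mathcal X\|^2\Big|\le2(\alpha+\sqrt\alpha)\,\|\mathcal T-\mathcal X\|^2 .
$$

For $\epsilon\in(0,1)$, side $k=O(R/\epsilon^2)$ thus gives relative error $\epsilon$ at every order.

*Proof.* Use the notation of Appendix A.2. At step $n$, put $H_n=S_nY_{(n)}$, $B_n=S_nZ_{(n)}$ and $d_n=\|H_n-B_n\|$. The step decreases $\langle\mathcal Y,\mathcal Z\rangle$ by $\langle H_n,B_n\rangle$, and the final value of this inner product is $\langle\widetilde{\mathcal T},\mathcal X\rangle$. The expression to be bounded is therefore

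$$
2\langle\mathcal T-\widetilde{\mathcal T},\mathcal X\rangle=2\sum_n\langle H_n,B_n\rangle .
$$

By (A.2), $d_n^2\ge(k-R+1)\tau_n$, so $\|H_n\Pi_{\mathcal Z}\|^2\le R\tau_n\le\alpha d_n^2$. Since $B_n=B_n\Pi_{\mathcal Z}$,

$$
|\langle H_n,B_n\rangle|=\Big|\,\|H_n\Pi_{\mathcal Z}\|^2-\langle H_n\Pi_{\mathcal Z},H_n-B_n\rangle\Big|\le(\alpha+\sqrt\alpha)\,d_n^2 .
$$

Finally, step $n$ decreases $\|\mathcal Y-\mathcal Z\|^2$ by $d_n^2$, so $\sum_nd_n^2\le\|\mathcal T-\mathcal X\|^2$. ∎
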